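# The Minimax Value of Dynamic Sampling in Quantile-based Ordinal Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efficient allocations for selecting the system with the largest quantile are usually built from the densities at the quantiles. We ask what dynamic sampling can guarantee when nothing is assumed about densities, and the best system is only known to lead by a margin $\Delta$ in probability level. For two normal means with a common known variance, the corresponding guarantee is no better than that of equal allocation. For quantiles, we show that dynamic sampling is strictly better even with two systems, and we determine by how much. A comparison-based algorithm attains an explicit error exponent. This exponent is exactly minimax for up to six systems when $\Delta$ is small, and for up to four medians at every $\Delta$. For any number of systems, its reciprocal is optimal up to a bounded additive term. As $\Delta\to0$, the gain over the best static procedure is $24-16\sqrt2\approx1.37$ for two systems, and it tends to four for many systems.

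*Key words:* quantile, ordinal optimization, indifference zone, minimax error exponent

## 1. Introduction

Suppose that $T$ observations are to be divided among $k$ systems in order to find the one with the largest $p$th quantile. Shin, Broadie and Zeevi (2022) measure an allocation against $\rho^*$, the best error exponent of sample quantiles under a static allocation chosen with full knowledge of the distributions. They show that, for close systems, this allocation is governed by the densities at the quantiles. Their algorithms sample dynamically in order to learn those densities.

This suggests a question: *is dynamic sampling of any use when there may be no densities to learn?* We assume only that, at some unknown threshold, the distribution function of the best system is at most $p-\Delta$ and all the others are at least $p+\Delta$. In a value-at-risk comparison, for example, there may be a return level that one portfolio misses at most 9% of the time and every other portfolio misses at least 11% of the time. The distributions are otherwise arbitrary. We seek the largest exponent that can be guaranteed for the probability of false selection.

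One might expect equal allocation to be optimal, at least for two systems. It is not, and our contributions are as follows.

(i) We give an algorithm, called Descending Threshold (DT), whose worst-case exponent is at least $1/V_k$, where $V_k$ solves a scalar recursion. For every $k$, $p$ and $\Delta$, this strictly exceeds the worst-case exponent of every static procedure.

(ii) We prove that no dynamic algorithm does better when $k\le6$ and $\Delta$ is below a positive threshold, or when $k\le4$ and $p=1/2$. If the output distributions are allowed to drift, this holds for all $k$, $p$ and $\Delta$.

(iii) In all remaining cases we locate the reciprocal of the minimax exponent within an additive constant that does not depend on $k$. This identifies its linear and logarithmic terms in $k$. As $\Delta\to0$, the upper and lower bounds differ by less than 2%.

Section 2 reviews related work and §3 formulates the problem. Section 4 presents the algorithm and the main results, §5 compares them with static benchmarks, and §6 concludes. Appendix A states two further results, and Appendix B contains the proofs.

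## 2. Literature Review

**Quantile-based Ordinal Optimization.** Following Glynn and Juneja (2004), Pasupathy et al. (2010) and Shin et al. (2022) derive the exponent of static allocations for quantiles. The latter also construct dynamic rules whose sampling fractions converge to optimal or nearly optimal ones. Such convergence does not determine the error exponent of the dynamic rule. For normal means with unknown variances, Li and Wan (2026) show that tracking the optimal fractions forces that exponent to be zero. Our results concern the error probability itself.

**Quantile-based Selection and Best-arm Identification.** Nonparametric indifference zones for quantiles go back to Sobel (1967), who used equal sample sizes. Szörényi et al. (2015), Nikolakakis et al. (2021) and Howard and Ramdas (2022) give fixed-confidence algorithms, and our margin is essentially the gap of Nikolakakis et al. Zhang and Ong (2021) give fixed-budget upper bounds under hazard-rate conditions. The optimality results in this literature hold up to constant or logarithmic factors. We know of no earlier determination of a minimax fixed-budget exponent for quantiles, even for $k=2$.

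**Limits of Adaptivity.** Among consistent algorithms, static sampling cannot be uniformly improved for two normal means with known variances (Kaufmann et al. 2016) or two Bernoulli means (Wang et al. 2024). Degenne (2023) and Goldberger (2026) show that the static oracle cannot in general be matched everywhere. Komiyama et al. (2022) characterize minimax rates by variational problems. Adaptivity does not improve the exponent for two simple hypotheses (Hayashi 2009), but it can for three (Nitinawarat et al. 2013).

**Related Techniques.** DT combines likelihood-ratio evidence, as in Chernoff (1959), with the optimism of upper confidence bound rules. Our lower bounds use a standard change of measure, with adversaries modeled on searching games with lies (Pelc 2002). The two-system hard instance embeds the lowest-mean problem of Kaufmann et al. (2018). A factor of four for very many means appears in Hassidim et al. (2020).

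## 3. Formulation

### 3.1. Model Primitives

There are $k\ge2$ systems, with distribution functions $F_j$ and quantiles $\xi_j=\inf\{x:F_j(x)\ge p\}$. Fix $0<\Delta<\min(p,1-p)$ and put $p_\pm=p\pm\Delta$. Let $\mathscr F_\Delta$ be the set of configurations for which some system $i^*$ and some $x^*\in\mathbb R$ satisfy

$$F_{i^*}(x^*)\le p_-,\qquad F_j(x^*)\ge p_+\quad(j\ne i^*).\tag{1}$$

Then $i^*$ is the unique best system.

At stage $t$, an algorithm chooses a system $\pi_t$ using the past and possibly randomization, and receives an independent draw from $F_{\pi_t}$. After at most $T$ stages it selects a system, and FS denotes the event that this is not the best one. The algorithm knows $p$, $\Delta$ and $T$, but not $x^*$. It is *static* if its sample sizes are fixed in advance. The selection rule is unrestricted in either case.

### 3.2. Large Deviations Preliminaries

Let $d(s,q)=s\log\frac sq+(1-s)\log\frac{1-s}{1-q}$, and write

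$$a(s)=d(s,p_-),\quad b(s)=d(s,p_+),\quad d_+=a(p_+),\quad d_-=b(p_-).$$

Put $\bar d=\max(d_+,d_-)$ and $L=\operatorname{logit}p_+-\operatorname{logit}p_-$. Let $s_C\in(p_-,p_+)$ solve $a(s_C)=b(s_C)$. The common value $C$ is the Chernoff information between the two Bernoulli laws.

For a smooth configuration in which system 1 is best, the benchmark of Shin et al. is

$$\rho^*=\max_{\boldsymbol\alpha}\min_{j\ne1}\inf_x\{\alpha_1d(p,F_1(x))+\alpha_jd(p,F_j(x))\},$$

where $\boldsymbol\alpha$ ranges over probability vectors.

### 3.3. Problem Formulation

Let $\underline E_k$ and $\overline E_k$ be the lower and upper limits, as $T\to\infty$, of

$$-\frac1T\log\ \inf_\pi\ \sup_{\mathbf F\in\mathscr F_\Delta}\mathsf P(\mathrm{FS}).\tag{2}$$

When they agree, we call their value $E_k$ the *minimax exponent*.

**Proposition 1 (Static benchmarks).**

*(i) If the infimum in (2) is restricted to static algorithms, the limit is $C/k$.*

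*(ii) The infimum of $\rho^*$ over configurations in $\mathscr F_\Delta$ with smooth positive densities is $\big(1/a(p)+(k-1)/b(p)\big)^{-1}$.*

## 4. Proposed Algorithm and Main Theoretical Results

### 4.1. The Budget Constant

For $\mu>1/d_-$, let $\phi(\mu)$ be the smallest number such that

$$\phi(\mu)\,a(s)+\mu\, b(s)\ge1\quad\text{for all }s\in[p_-,p_+].\tag{3}$$

Define

$$V_2=\min_\nu\{\nu+\phi(\nu)+\phi(\phi(\nu))\},\qquad V_k=V_{k-1}+\phi(V_{k-1})\quad(k\ge3),\tag{4}$$

where the minimum is over all $\nu$ for which the expression is defined.

**Proposition 2 (Characteristics of $V_k$).**

*(i) $V_k<k/C$ for every $k\ge2$.*

*(ii) As $\Delta\to0$, we have $C\sim\Delta^2/(2p(1-p))$ and $4CV_k\to W_k$, where*

$$W_2=3+2\sqrt2,\qquad W_k=\frac{W_{k-1}^2}{W_{k-1}-1}.$$

*(iii) As $k\to\infty$ with $p$ and $\Delta$ fixed,*

$$V_k=\frac{k}{d_+}+\frac{p_+(1-p_+)L^2}{2d_+^2}\log k+O(1).\tag{5}$$

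### 4.2. The Descending Threshold Algorithm

The algorithm maintains a threshold $y$. If system $j$ has $N_j$ observations, of which $c_j$ lie strictly below $y$, put $\mathcal L_j(q)=c_j\log q+(N_j-c_j)\log(1-q)$ and

$$U_j=\max_{q\in[p_-,p_+]}\mathcal L_j(q)-\mathcal L_j(p_-),\qquad D_j=\max_{q\in[p_-,p_+]}\mathcal L_j(q)-\mathcal L_j(p_+),\qquad B_j=\sum_{m\ne j}D_m.$$

The sum $U_j+B_j$ measures the evidence against the claim that $j$ is best with $x^*$ just below $y$. The part $B_j$ remains valid evidence at every lower threshold.

> **Algorithm 1: DT$(p,\Delta,T)$**
>
> Set $r=T/V_k-L$ and $y=+\infty$. Repeat:
>
> 1. If at most one system has $B_j<r$, stop and select it. If there is none, select arbitrarily.
> 2. Otherwise, if some system has $U_j+B_j<r$, sample one such system.
> 3. Otherwise, lower $y$ to the largest observation strictly below $y$.

Step 3 is well defined: if no observation lies below $y$, then every $U_j$ vanishes and step 1 or 2 applies.

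**Theorem 1 (Performance of DT).** *On every sample path, DT stops after at most $T$ observations. For every configuration in $\mathscr F_\Delta$,*

$$\mathsf P(\mathrm{FS})\le e^{1+L}\,(2+L\sqrt T)^k\,e^{-T/V_k}.$$

*In particular, $\underline E_k\ge1/V_k>C/k$.*

**Remark 1 (Computation).** An observation changes the statistics of its system at most twice: when it arrives, and when $y$ reaches it. With heaps for the observations below $y$, for $D_j$ and for $U_j-D_j$, the total work is $O(k+T\log(T+k))$. No density is estimated and no allocation problem is solved during sampling.

### 4.3. Minimax Optimality

**Theorem 2 (Exact minimax exponent).** *The equality $E_k=1/V_k$ holds in each of the following cases:*

*(i) $p=1/2$, $k\le4$ and $\Delta$ is arbitrary;*

*(ii) $p$ is arbitrary, $k\le6$ and $\Delta\le\Delta_0(p)$, for some $\Delta_0(p)>0$.*

*For two medians, $E_2=b(s)$, where $s\in(p_-,p_+)$ solves $a(s)=2b(s)$.*

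The proof gives a sufficient condition, (B.6), that can be checked for any other parameters.

**Theorem 3 (Any number of systems).** *There is a constant $\zeta\in(0,V_2)$, depending only on $p$ and $\Delta$, such that for all $k\ge2$,*

$$\frac1{V_k}\le\underline E_k\le\overline E_k\le\frac1{V_k-\zeta}.$$

*Hence $1/\underline E_k$ and $1/\overline E_k$ both have the expansion (5). Moreover, $4C\zeta\to(\sqrt2-1)/2$ as $\Delta\to0$.*

**Remark 2 (Why two quantiles differ from two means).** If two normal systems with a common variance swap their means, an observation from either system is equally informative. Quantiles lack this symmetry. To distinguish "system 1 is best at $x$" from "system 2 is best at $x'>x$," observations from system 2 are always informative, whereas those from system 1 may be useless. A static design must allow for both orders of $x$ and $x'$. A dynamic design can find out which order is still in question.

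## 5. Comparison with Static Benchmarks

Table 1 is computed from Proposition 2 and Theorems 1–3.

**Table 1.** Worst-case exponent divided by the static optimum $C/k$, in the limit $\Delta\to0$.

| $k$ | 2 | 3 | 4 | 5 | 6 | 7 | 10 | $\to\infty$ |
|---|---|---|---|---|---|---|---|---|
| Guaranteed by DT | 1.37 | 1.71 | 1.95 | 2.14 | 2.29 | 2.42 | 2.70 | 4 |
| Upper bound for all algorithms | 1.37 | 1.71 | 1.95 | 2.14 | 2.29 | 2.47 | 2.74 | 4 |

The value in Proposition 1(ii) equals $C/k$ for medians, and is asymptotic to $C/k$ for every $p$ as $\Delta\to0$. The same factors therefore measure how far DT exceeds the worst case of $\rho^*$, although that benchmark chooses its allocation knowing the distributions.

## 6. Concluding Remarks

Dynamic sampling has a value in quantile selection that does not come from density estimation. We have found this value exactly in the cases of Theorem 2. For identically distributed observations outside condition (B.6), we have only the bounds of Theorem 3.

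The results concern exponents. The prefactor in Theorem 1 is crude, and we make no claim about small budgets. DT also needs $\Delta$ as an input. For two medians, Proposition A.2 shows that the gain is impossible for algorithms that remain consistent at all smaller margins.

## Appendix A: Additional Theoretical Results

In the *drifting model*, the law of each observation may depend on the past. We require only that all the conditional distribution functions satisfy (1) with one fixed pair $(i^*,x^*)$.

**Proposition A.1 (Drifting outputs).** *Theorem 1 holds in the drifting model, and the minimax exponent of that model is exactly $1/V_k$ for all $k$, $p$ and $\Delta$.*

**Proposition A.2 (The cost of consistency).** *Let $k=2$ and $p=1/2$. If a sequence of algorithms has $\mathsf P(\mathrm{FS})\to0$ at every configuration with distinct medians, then its worst-case exponent over $\mathscr F_\Delta$ is at most $C/2$.*

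## Appendix B: Proofs

### B.1. Proofs for Main Results

The three lemmas stated in this subsection are proved in §B.2. For $s\in(p_-,p_+)$, put $\ell_-=\operatorname{logit}s-\operatorname{logit}p_-$, $\ell_+=L-\ell_-$, and

$$\lambda(s)=\frac{\ell_+}{\ell_+a(s)+\ell_-b(s)},\qquad \mu(s)=\frac{\ell_-}{\ell_+a(s)+\ell_-b(s)}.\tag{B.1}$$

**Lemma B.1.**

*(i) The map $s\mapsto\mu(s)$ is an increasing bijection onto $(1/d_-,\infty)$, and $s\mapsto\lambda(s)$ is a decreasing bijection onto $(1/d_+,\infty)$. Moreover, $\phi(\mu(s))=\lambda(s)$ and $\phi'(\mu(s))=-b(s)/a(s)$.*

*(ii) The function $\phi$ is log-convex, and hence convex.*

*(iii) As $\mu\to\infty$, $\phi(\mu)=1/d_++p_+(1-p_+)L^2/(2d_+^3\mu)+O(\mu^{-2})$.*

By (i), the objective in (4) is defined on a nonempty open interval and diverges at both ends. Fix a minimizer $\nu$ and set

$$\lambda_0=\nu,\quad\lambda_1=\phi(\lambda_0),\quad\lambda_2=\phi(\lambda_1),\quad\lambda_j=\phi(V_{j-1})\ \ (j\ge3).$$

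Then $V_k=\sum_{h=0}^k\lambda_h$. For $j\ge1$, define $s_j$ by $\lambda(s_j)=\lambda_j$, and write $a_j=a(s_j)$ and $b_j=b(s_j)$. By (B.1),

$$\lambda_1a_1+\lambda_0b_1=1,\qquad\lambda_2a_2+\lambda_1b_2=1,\qquad\lambda_ja_j+V_{j-1}b_j=1\ \ (j\ge3).\tag{B.2}$$

The first-order condition in (4) reads

$$\omega:=a_1/b_1=1-b_2/a_2\in(0,1).\tag{B.3}$$

Since $\lambda_1<V_2<V_3<\cdots$, we have $s_2<s_3<\cdots$. Thus $b_j<a_j$ for all $j\ge2$.

**Proof of Proposition 2.** (i) Let $\lambda_C=\lambda(s_C)$ and $\mu_C=\mu(s_C)$, so that $\lambda_C+\mu_C=1/C$. For $m=\max(\lambda_C,\mu_C)$ we have $\phi^{-1}(m)\le\mu_C$ and $\phi(m)\le\lambda_C$. Hence $V_2\le1/C+m<2/C$. Taking $s=s_C$ in (3) gives $\mu+\phi(\mu)\ge1/C$ for all $\mu$. Therefore $V_j>\mu_C$, and each increment $\phi(V_j)$ is less than $\lambda_C<1/C$.

(ii) Write $s=p_-+2\Delta x$ and $\kappa=2\Delta^2/(p(1-p))$. Uniformly in $x,x'\in[0,1]$, we have $d(s,s')=(1+o(1))\kappa(x-x')^2$. In particular $C\sim\kappa/4$ and $\bar d\sim\kappa$. Also $\ell_-/L=(1+o(1))x$ and $\ell_+/L=(1+o(1))(1-x)$, so that, uniformly in $x\in(0,1)$,

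$$\kappa\lambda(s)=\frac{1+o(1)}{x},\qquad\kappa\mu(s)=\frac{1+o(1)}{1-x}.$$

Let $x_j$ correspond to $s_j$. By $\lambda(s_1)=\mu(s_2)$ and (B.3), every limit point of $(x_1,x_2)$ satisfies $x_1=1-x_2$ and $2x_1^2=(1-x_1)^2$. So $x_1\to\sqrt2-1$ and $x_2\to2-\sqrt2$, which gives $\kappa V_2\to3+2\sqrt2$. By induction, for $j\ge3$,

$$x_j\to1-1/W_{j-1},\qquad\kappa\lambda_j\to\frac{W_{j-1}}{W_{j-1}-1}=W_j-W_{j-1}.\tag{B.4}$$

(iii) The increments of $V_k$ exceed $1/d_+$, so Lemma B.1(iii) gives $V_k=k/d_++O(\log k)$. Substituting this back shows that

$$V_k-V_{k-1}=\frac1{d_+}+\frac{p_+(1-p_+)L^2}{2d_+^2\,k}+O(k^{-2}\log k).$$

Summation yields (5). □

The sample count of DT is controlled by the following lemma.

**Lemma B.2.** *Let $N_l,u_l,w_l\ge0$ satisfy $N_l\le\phi(\mu)u_l+\mu w_l$ for all $\mu>1/d_-$ and $l=1,\dots,k$. Suppose that $u_l+\sum_{m>l}w_m\le R$ for every $l$, and that $\sum_{m\ne j}w_m\le R$ for some $j\ge2$. Then $\sum_lN_l\le V_kR$.*

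**Proof of Theorem 1.** If $r\le0$, the algorithm stops at once and the bound is trivial. Assume $r>0$. We use three properties of the statistics.

(a) They are nonnegative, and $D_j$ is nonincreasing in $c_j$ for fixed $N_j$. Thus lowering $y$ cannot decrease $D_j$.

(b) A new observation increases each of $U_j$ and $D_j$ by at most $L$.

(c) If $s$ is the point of $[p_-,p_+]$ nearest to $c_j/N_j$, then $U_j\ge N_ja(s)$ and $D_j\ge N_jb(s)$. By (3), $N_j\le\phi(\mu)U_j+\mu D_j$ for all $\mu$.

*Step 1: the budget.* Consider the moment just after any observation. Label the systems $1,\dots,k$ from the most recently sampled to the least, with unsampled systems last. Let $u_l,w_l$ be the values of $U_l,D_l$ just after the latest observation from $l$. Set both to zero if $l$ is unsampled.

Just before that observation, $U_l+B_l<r$, and by (a) every $m>l$ had $D_m\ge w_m$. By (b), $u_l+\sum_{m>l}w_m\le r+L$. This inequality is trivial for unsampled $l$.

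Just before the most recent observation, step 1 did not stop the algorithm, so $B_j<r$ for some $j\ge2$. By (a) and (b), $\sum_{m\ne j}w_m\le r+L$. Now (c) and Lemma B.2 bound the number of observations by $V_k(r+L)=T$. Step 3 of DT is executed at most once per observation, so the algorithm terminates.

*Step 2: a sufficient condition for correct selection.* Let $G_t$ be the value of $U_{i^*}+B_{i^*}$ after $t$ observations, computed from the numbers of observations that are at most $x^*$. Suppose that $G_t<r$ throughout the run.

Then $y>x^*$ throughout. Indeed, if the algorithm lowered $y>x^*$ to a value at most $x^*$, no observation would lie in $(x^*,y)$. We would then have $U_{i^*}+B_{i^*}=G_t<r$, and it would have sampled instead. By (a), it follows that $B_{i^*}\le G_t<r$ at all times, so DT selects $i^*$.

*Step 3: concentration.* For $\mathbf q\in[p_-,p_+]^k$, let $Z_t(\mathbf q)$ be the likelihood ratio of the indicators $\mathbf I\{X\le x^*\}$ under $\mathbf q$, relative to the vector with $p_-$ in position $i^*$ and $p_+$ elsewhere. By (1), $Z_t(\mathbf q)$ is a nonnegative supermartingale starting at one. Also $e^{G_t}=\max_{\mathbf q}Z_t(\mathbf q)$.

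Divide $[p_-,p_+]$ into $M=\lceil L\sqrt T\rceil$ equal steps on the logit scale. On that scale, the log-likelihood of $n$ indicators has second derivative at least $-n/4$. Its maximizer is a stationary point or an endpoint. Restricting $\mathbf q$ to the grid therefore lowers $G_t$ by at most $TL^2/(32M^2)\le1$. The maximal inequality for nonnegative supermartingales and a union bound give $\mathsf P(\max_tG_t\ge r)\le(M+1)^ke^{1-r}$. □

**A family of hard configurations.** Let system $j$ have *upper value* $j$ and *lower value* $-1$, except that system 2 has lower value $0$. A configuration is given by the probabilities $q_j\in[p_-,p_+]$ of the lower values. It has

- *type $h$*, for $1\le h\le k$, if $q_h=p_-$ and $q_m=p_+$ for all $m>h$;
- *type $0$* if $q_m=p_+$ for all $m\ne2$.

The remaining coordinates are called *free*. A configuration of type $h$ satisfies (1) with $x^*=h-1/2$. Its best system is $h$ if $h\ge1$, and system 2 if $h=0$.

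Fix at most one configuration $\mathbf q^h$ of each type. Take any algorithm, padded to use exactly $T$ observations. Run it under an auxiliary law $\mathsf Q$ in which stage $t$ returns the lower value of $\pi_t$ with a probability $\sigma_t\in[p_-,p_+]$ determined by $\pi_t$ and the past, and returns the upper value otherwise. Define the *cost* of $h$ by

$$K^h_t=\sum_{u\le t}d(\sigma_u,q^h_{\pi_u}).$$

**Lemma B.3.** *Suppose that, with $\mathsf Q$-probability at least $1/2$, there is an $h$ with $K^h_T\le R$ whose best system is not selected. Then*

$$\max_h\mathsf P_{\mathbf q^h}(\mathrm{FS})\ge\frac{1}{4(k+1)}\exp\big(-R-L\sqrt{(k+1)T}\big).$$

The hypothesis holds if, on every path, two configurations with different best systems have cost at most $R$.

The atoms are inessential. Replacing them by narrow smooth bumps only gives the algorithm extra randomization. Mixing in normal laws satisfying (1), with weight $\epsilon$, leaves at least a fraction $(1-\epsilon)^T$ of the error probability. Letting $\epsilon\to0$ shows that Proposition 1(i) and Theorems 2 and 3 remain true if $\mathscr F_\Delta$ is restricted to smooth positive densities.

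**Proof of Proposition 1.** (i) Take $n=\lfloor T/k\rfloor$ observations per system and select the largest sample $s_C$-quantile. The selection is correct if the empirical distribution functions satisfy $\hat F_{i^*}(x^*)<s_C\le\hat F_j(x^*)$ for all $j\ne i^*$. By Chernoff's bound, the error probability is at most $ke^{-nC}$.

Conversely, label the least sampled system $k$. Use $\mathbf q^k=(p_-,\dots,p_-)$ and $\mathbf q^{k-1}=(p_-,\dots,p_-,p_+)$. Let $\sigma_t=s_C$ on system $k$, and $\sigma_t=p_-$ otherwise. Both costs are at most $TC/k$, and Lemma B.3 applies.

(ii) At each $x$, either $F_1(x)\le p_-$ or $F_j(x)\ge p_+$. So the inner infimum in $\rho^*$ is at least $\min\{\alpha_1a(p),\alpha_jb(p)\}$. Smooth configurations in $\mathscr F_\Delta$ can have $F_1(\xi_j)$ arbitrarily close to $p_-$ and $F_j(\xi_1)$ arbitrarily close to $p_+$, for all $j\ne1$ at once. Evaluating at $x=\xi_j$ and $x=\xi_1$ shows that the bound is then approached uniformly in $\boldsymbol\alpha$. Maximizing over $\boldsymbol\alpha$ gives the formula. □

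In the next two proofs, $\mathbf q^h$ is the configuration of type $h$ whose free coordinates are $q_m^h=s_m$. Then (B.2) says that

$$\sum_{h=0}^k\lambda_h\,d(s_m,q^h_m)=1\quad\text{for every system }m.\tag{B.5}$$

**Proof of Theorem 2.** Let $s_1'$ be the largest $s\in[p_-,s_1]$ with $a(s)\le b_2$. Let $s_2'$ be the smallest $s\in[s_2,p_+]$ with $b(s)\le a_1$. Put

$$\eta=\max_{j=1,2}d(s_j',s_j),\qquad\theta=\min(a_2,b_1),\qquad\gamma=\max\{d(p_-,s_1),d(p_+,s_2)\}.$$

We show that $\overline E_k\le1/V_k$ whenever

$$\eta<\theta\qquad\text{and}\qquad\Big(\gamma+\frac{\bar d\,\eta}{\theta-\eta}\Big)\sum_{j=3}^k\frac1{a_j}\le1.\tag{B.6}$$

*Step 1: quotas.* Let $r=T/V_k$, and define $n_k,\dots,n_1$ successively by $n_ja_j+\sum_{m>j}n_mb_m=r$. These numbers are positive, because $n_{j-1}a_{j-1}=n_j(a_j-b_j)$. By (B.3), $n_1b_1=n_2a_2$. Hence $\sum_mn_md(s_m,q^h_m)=r$ for every $h$, including $h=0$. By (B.5), $\sum_mn_m=T$.

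Give system $j$ the quota $\bar n_j=\lceil n_j\rceil$. If each system $j$ received exactly its quota with $\sigma_t=s_j$, every cost would be at most $R:=r+k\bar d$.

*Step 2: the auxiliary law.* Classify each observation as follows.

- An observation from $j\ge3$ is *late* if $j$ has already used its quota. An observation from system 1 or 2 is late if these two systems together already have at least $\bar n_1+\bar n_2$ observations. For late observations use $\sigma_t=q^1_{\pi_t}$.
- An observation from $j\in\{1,2\}$ is *borrowed* if it is not late but $j$ has already used its own quota. Use $\sigma_t=s_j'$.
- Any other observation from system $j$ is *regular*. Use $\sigma_t=s_j$.

Let $N_B$ count the borrowed observations, $N_L$ the late observations from systems 1 and 2, and $N_A$ all late observations. At most one of systems 1 and 2 borrows. The number of regular observations from the other then falls short of its quota by at least $N_B$.

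*Step 3: two configurations have small cost.* Late observations cost type 1 nothing. By the choice of $s'_j$, a borrowed observation costs it no more than the regular observation displaced. Thus $K_T^1\le R$.

Let $h=0$ if system 2 borrows, and $h=2$ otherwise. Any borrowing system is free in $\mathbf q^h$, so

$$K^h_T\le R-(\theta-\eta)N_B+\bar dN_L.$$

If $\bar dN_L\le(\theta-\eta)N_B$, then types 1 and $h$ are the required pair.

Otherwise $N_L>0$ and $N_B\le\bar dN_A/(\theta-\eta)$. The joint quota of systems 1 and 2 is then exhausted. Since $\sum_j\bar n_j\ge T$, the shortfalls $\delta_j=(\bar n_j-N_j)^+$ satisfy $\sum_{j\ge3}\delta_j\ge N_A>0$. Some $j\ge3$ therefore has $a_j\delta_j\ge N_A/\sum_{m=3}^k a_m^{-1}$, and this system has no late observations.

Consider the cost of type $j$. Late observations from $m>j$ cost nothing. Those from $m<j$ cost at most $\gamma$, since $s_m\ge s_2$ for $m\ge2$. Borrowed observations cost at most $\eta$. By (B.6),

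$$K^j_T\le R-a_j\delta_j+\gamma N_A+\eta N_B\le R.$$

So types 1 and $j$ are the required pair. Lemma B.3 gives $\overline E_k\le1/V_k$.

*Step 4: verification of (B.6).* Let $p=1/2$. Then $a(s)=b(1-s)$ and $\lambda(s)=\mu(1-s)$, so $\lambda(s_1)=\mu(s_2)$ implies $s_1=1-s_2$. Hence $a_1=b_2$ and $\eta=0$. By (B.3), $a_2=2b_2$, so $s_2>1/2$.

Let $\psi(z)=\log(1+e^z)$, $z_2=\operatorname{logit}s_2>0$ and $z_+=\operatorname{logit}p_+$. Since $\psi''$ decreases on $[0,\infty)$,

$$\gamma=\int_{z_2}^{z_+}(z-z_2)\psi''(z)\,dz\le\int_{z_2}^{z_+}(z_+-z)\psi''(z)\,dz=b_2.$$

Thus $\gamma/a_j\le1/2$ for $j\ge3$, and (B.6) holds for $k\le4$. Symmetry also gives $\lambda_0=\lambda_2$, so $V_2=\lambda_1+2\lambda_2=1/b_2$ by (B.2).

Now fix any $p$ and let $\Delta\to0$. By the proof of Proposition 2(ii), $a_1/b_2\to1$, so $\eta/\kappa\to0$. Also $\theta/\kappa$ has a positive limit, and $\gamma/\kappa\to(\sqrt2-1)^2$. By (B.4), $a_3/\kappa\to4(\sqrt2-1)^2$, and the limits of $a_j/\kappa$ are strictly larger for $j>3$. For $k\le6$, the left side of the second inequality in (B.6) therefore has a limit below one. □

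**Proof of Theorem 3.** Define

$$\Lambda=\max\Big\{\lambda_3,\ \lambda_0-\frac{\omega}{1-\omega}\lambda_2,\ \lambda_2-\frac{1-\omega}{\omega}\lambda_0\Big\},\qquad\zeta=\Lambda-1/\bar d.$$

Since $1/d_+<\lambda_3<\lambda_2$, we have $0<\zeta<V_2$. As $\Delta\to0$, we have $\omega\to1/2$ and $\kappa(\lambda_0-\lambda_2)\to0$. So (B.4) gives $\kappa\zeta\to1/(W_2-1)=(\sqrt2-1)/2$.

Put $r=T/(V_k-\zeta)$, and call $h$ *alive* at stage $t$ if $K^h_t\le r$. Use $\sigma_t=s_{\pi_t}$ up to and including the first stage $\tau$ at which no two alive configurations have different best systems. If this does not happen by stage $T$, the required pair exists. Otherwise, (B.5) gives

$$\sum_h\lambda_h(r-K^h_\tau)=rV_k-\tau=\zeta r+T-\tau>0.\tag{B.7}$$

Let $h$ minimize $K^h_\tau$ and put $\Gamma=r-K^h_\tau\in(0,r]$. Every configuration with a different best system contributes a negative term to (B.7). Moreover, (B.3) implies

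$$K^1_\tau=\omega K^0_\tau+(1-\omega)K^2_\tau.$$

We claim that the left side of (B.7) is at most $\Lambda\Gamma$.

- The case $h=1$ is impossible, since then $K^0_\tau$ and $K^2_\tau$ would both exceed $r$.
- If $h\ge3$, the claim follows from $\lambda_h\le\lambda_3$.
- If $h=0$, then $K^1_\tau>r$ gives $r-K^2_\tau<-\omega\Gamma/(1-\omega)$, and the claim follows. The case $h=2$ is symmetric.

Consequently $T-\tau\le\Lambda\Gamma-\zeta r\le\Gamma/\bar d$.

At stage $\tau-1$, some $h'$ whose best system differs from that of $h$ was alive. After stage $\tau$, use $\sigma_t=q^{h'}_{\pi_t}$. Then $K^{h'}_T\le r+\bar d$ and $K^h_T\le r-\Gamma+\bar d(T-\tau)\le r$. Lemma B.3 with $R=r+\bar d$ completes the proof. □

**Proof of Proposition A.1.** The proof of Theorem 1 uses (1) only conditionally on the past. For the converse, repeat Steps 1–3 of the proof of Theorem 2, but let a free coordinate of $\mathbf q^h$ equal $\sigma_t$ whenever it is sampled. These are valid drifting configurations, and the proof of Lemma B.3 applies to them unchanged. Free coordinates now cost nothing, so the estimates hold with $\eta=\gamma=0$, and (B.6) is automatic. □

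**Proof of Proposition A.2.** For $0<\epsilon<\Delta$, use $\sigma_t=1/2-\epsilon$ on system 1 and $\sigma_t=1/2+\epsilon$ on system 2. The medians under $\mathsf Q$ are 1 and 0, so system 1 is selected with probability tending to one. Take types 0 and 2 with these values as free coordinates. Both have best system 2, and their costs sum to $Tb(1/2-\epsilon)$. By Lemma B.3, the exponent is at most $b(1/2-\epsilon)/2$. Let $\epsilon\to0$. □

### B.2. Proofs for Auxiliary Lemmas

**Proof of Lemma B.1.** (i) We have $a'(s)=\ell_-$ and $b'(s)=-\ell_+$. The strictly convex function $\lambda(s)a(\cdot)+\mu(s)b(\cdot)$ is therefore minimized at $s$, with value one. This gives $\phi(\mu(s))=\lambda(s)$.

Let $z=\operatorname{logit}s$. Differentiating $1/\lambda=a+b\ell_-/\ell_+$ and $1/\mu=b+a\ell_+/\ell_-$ gives

$$\frac{d(1/\lambda)}{dz}=\frac{Lb}{\ell_+^2},\qquad\frac{d(1/\mu)}{dz}=-\frac{La}{\ell_-^2}.\tag{B.8}$$

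Monotonicity and $\phi'=-b/a$ follow. The ranges follow from $a=O(\ell_-^2)$ and $b=O(\ell_+^2)$ at the respective endpoints.

(ii) We must show that $-\phi'/\phi=b/(a\lambda)$ is nonincreasing in $z$. Put

$$v=s(1-s),\quad X=\frac a{v\ell_-},\quad Y=\frac b{v\ell_+},\quad\alpha=\frac X{\ell_-},\quad\beta=\frac Y{\ell_+}.$$

By (B.8), the logarithmic derivative of $b/(a\lambda)$ is

$$-\frac1X-\frac1Y+\Big(\frac1{\ell_-}+\frac1{\ell_+}\Big)\frac Y{X+Y}.$$

It therefore suffices to prove

$$\alpha Y^2+\beta XY\le(X+Y)^2.\tag{B.9}$$

With $\psi(z)=\log(1+e^z)$, we have $a=\psi(z-\ell_-)-\psi(z)+s\ell_-$ and $b=\psi(z+\ell_+)-\psi(z)-s\ell_+$. Since $0<\psi'<1$, it follows that $X\le1/(1-s)$ and $Y\le1/s$. Taylor's formula gives

$$\alpha=\int_0^1(1-u)\frac{\psi''(z-u\ell_-)}{\psi''(z)}\,du,\qquad\beta=\int_0^1(1-u)\frac{\psi''(z+u\ell_+)}{\psi''(z)}\,du.$$

Because $|(\log\psi'')'|\le1$, we get $\alpha\le\chi(\ell_-)$ and $\beta\le\chi(\ell_+)$, where $\chi(x)=(e^x-1-x)/x^2$ is increasing. Note also that $\psi''(z)$ decreases in $|z|$.

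*Case $s\le1/2$.* Here $\alpha\le1/2$ and $X\le2$. If $\ell_+\ge4$, then $\beta XY=XY^2/\ell_+\le Y^2/2$, and (B.9) holds. Otherwise $\beta\le\chi(4)<2+\sqrt2$, and (B.9) follows from $X^2+Y^2/2\ge\sqrt2XY$.

*Case $s\ge1/2$.* Here $\beta\le1/2$ and $Y\le2$. If $\ell_-\ge4/3$, then $\alpha Y^2=XY^2/\ell_-\le\frac32XY$. Otherwise $\alpha\le\chi(4/3)<1$. In both cases (B.9) holds.

(iii) Let $v_+=p_+(1-p_+)$. As $\ell_+\to0$, we have $b=v_+\ell_+^2/2+O(\ell_+^3)$. So (B.8) gives $1/\lambda=d_+-v_+L\ell_+/2+O(\ell_+^2)$. Also $\ell_+=\lambda\ell_-/\mu=L/(d_+\mu)+O(\mu^{-2})$. Substitution proves the expansion. □

**Proof of Lemma B.2.** Let $f(S)=S+\phi(S)$, and for $S\ge f(\nu)$ let $g(S)=S+\phi(S-\nu)$. Set $S_0=\nu$, $S_j=g(S_{j-1})$, and $S_l=f(S_{l-1})$ for $l\ne j$.

Multiply the $l$th constraint by $S_l-S_{l-1}$, multiply the last constraint by $\nu$, and add. The coefficient of $w_l$ is $\mu_l=S_{l-1}-\nu\mathbf I\{l=j\}$, and the coefficient of $u_l$ is $\phi(\mu_l)$. Hence $\sum_lN_l\le RS_k$, where

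$$S_k=f^{k-j}\circ g\circ f^{j-1}(\nu).$$

For $j=2$ this equals $V_k$. It remains to show that it is nonincreasing in $j$.

By Lemma B.1(i), $f$ increases on $(\mu(s_C),\infty)$. All values of $f$ and $g$ lie in this interval, because they are at least $1/C$. It therefore suffices to prove $g(f(S))\le f(g(S))$ for $S\ge f(\nu)$.

Put $x=\phi(S-\nu)$ and $x'=\phi(S)\le x$. Log-convexity and then convexity of $\phi$ give

$$x'-\phi(S+x)\le\frac{x'}{x}\big(x-\phi(S-\nu+x)\big)\le x-\phi(S-\nu+x').$$

Rearranging, we obtain

$$g(f(S))=S+x'+\phi(S-\nu+x')\le S+x+\phi(S+x)=f(g(S)).\qquad\square$$
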